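# Singular sources from smooth data in weighted generalized optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transport model of Maas, Rumpf and Simon, in which a source term is penalized by a power $q$ in time of a functional with linear growth in space, and we let the price of mass depend on position through a positive $C^1$ weight $w$. For constant $w$, absolutely continuous data admit a geodesic with an absolutely continuous source, and geodesics exist even for $q=1$. We show that neither improvement of their existence theorem survives small smooth perturbations of $w$.

Let $q>1$, let the spatial cost be the weighted $L^1$-norm, and assume that the level sets of $|\nabla\sqrt w|$ are Lebesgue null. Then every geodesic between two distinct measures has, at almost every time, a nonzero and purely singular source, carried by one such level set and the boundary. A singular part is also forced for the Huber cost with small parameter. For the $L^1$-cost and nondegenerate $C^2$ weights, paths with sources bounded by $L\ge1$ miss the minimal energy by at least a multiple of $L^{-2}$. For a class of weights tending to $1$, the limiting geodesics change the mass by a sweeping front instead of blending. For $q=1$, geodesics exist for all data if and only if $w$ is constant.

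## 1 An optimal transport model with a weighted source term

The flow formulation of optimal transport by Benamou and Brenier [3] compares densities of equal mass. Images rarely have equal mass, and a common remedy is to add a source $z$ to the continuity equation,
$$\partial_t\theta+\operatorname{div}(\theta v)=z ,$$
and to charge for it in the path energy [6, 11, 12, 14]. We consider the energy
$$\int_0^1\!\!\int_D\theta|v|^2\,dx\,dt+\frac1\delta\int_0^1\Big(\int_D w(x)\,r(z)\,dx\Big)^q dt , \tag{1.1}$$
where $r$ is the absolute value or a Huber function. For $w\equiv1$ and $q=2$ this is the model of Maas, Rumpf and Simon [13]. Its purpose is to admit sources on points and lines, and the main theorem of [13] provides minimizers whose source is, at almost every time, a measure on $D$. The weight $w$ makes mass modulation cheaper in some parts of the image than in others.

One may hope to improve this theorem in two ways. For regular data the source should be a function, so that measures are needed only when the data are singular. Moreover, the square in time serves to obtain compactness, and [13, Remark 2.3] leaves open whether $q=1$ would do. For constant $w$ both improvements hold (Proposition 2.5). We show that they depend on exact translation invariance and fail for smooth weights arbitrarily close to $1$.

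Our basic observation concerns $q>1$ and $r(s)=|s|$. At almost every time, the source in the interior of $D$ lies on a single level set of $|\nabla\sqrt w|$. If these level sets are Lebesgue null, which holds for a dense set of weights, then every geodesic between any two distinct measures has a nonzero, purely singular source at almost every time. For the Huber function, a singular part is forced once the Huber parameter is small in terms of the data (Theorem 3.2).

If $w\in C^2$ and $|\nabla\sqrt w|^2$ has no critical points, we can say more. For absolutely continuous data, the singular source in the interior has a density with respect to the surface measure of the level set (Theorem 3.4). Thus the line sources that motivated [13] arise spontaneously from smooth planar images. For $r(s)=|s|$, paths with $|z|\le L$, where $L\geq1$, have an energy excess of order at least $L^{-2}$ (Theorem 3.5).

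The effect persists as the weight becomes constant. Take $r(s)=|s|$, $q>1$ and $w=(1+\varepsilon f)^2$ with $f\in C^2$, and assume that the data charge neither the boundary nor a level set of $|\nabla f|$. Every limit of geodesics as $\varepsilon\to0$ is a geodesic of the unweighted model in which each point changes its mass at a single instant, in an order prescribed by $|\nabla f|$ (Theorem 4.1). In particular, linear blending is not stable under perturbation of the weight. Finally, for $q=1$ every nonconstant weight has smooth positive data without a minimizer (Theorem 5.1). The range $q>1$ therefore cannot be enlarged.

For constant $w$ and $r(s)=|s|$, the problem reduces to partial transport [4, 9]. The corresponding case of Proposition 2.5 is in essence contained in the work of Piccoli and Rossi [14], and our use of Fenchel–Rockafellar duality follows [3, 6]. Two earlier results are close in spirit to Theorem 3.2. Casas, Clason and Kunisch [5] use the $L^2$-norm in time of the total variation in parabolic control, and find that optimal controls live where the adjoint state is extremal. Ghoussoub, Kim and Palmer [10] study transport with free end times. They derive a transversality condition at the stopping time and show, under monotonicity assumptions in time on the Lagrangian, that mass stops on a free boundary in space-time. Our level set identity is a transversality condition of this kind. Here the Lagrangian is autonomous, and the time dependence is generated by the exponent $q$. Selection of a minimizer by a vanishing perturbation is familiar from the Monge problem [2]. Concentration in time has been observed for the momentum in models of Wasserstein-1 type [16]. We are not aware of earlier results on the weighted energy (1.1).

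Section 2 sets up the model and constructs a dual potential. Section 3 treats the concentration of the source, Section 4 the limit of a constant weight, and Section 5 the exponent $q=1$. Section 6 illustrates the results for two constant images.

## 2 Geodesics, space-time plans and a dual potential

Throughout, $D\subset\mathbb R^d$ is the closure of a bounded convex domain, $Q=[0,1]\times D$, and $\mathscr L$ is Lebesgue measure on $D$, with $|D|=\mathscr L(D)$. The weight $w\in C^1(D)$ is positive, with extreme values $w_{\min}$ and $w_{\max}$. We fix $\delta>0$, $q\ge1$, $\beta\ge0$ and finite nonnegative measures $\mu_A\neq\mu_B$ on $D$. We set
$$r(s)=\max_{|a|\le1}\big(as-\tfrac\beta2a^2\big).$$
This is $|s|$ for $\beta=0$ and the Huber function of [13] for $\beta>0$.

For a signed measure with Lebesgue decomposition $\xi=z\mathscr L+\xi^\perp$, let
$$R(\xi)=\int_D w\,r(z)\,dx+\int_D w\,d|\xi^\perp| .$$
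The functional $R$ is convex and weak\* lower semicontinuous [1, Section 2.6], and it is an increasing function of $|\xi|$. Let $\check z$ be the truncation of $z$ to $[-\beta,\beta]$. We call $\hat\xi=\xi-\check z\mathscr L$ the *excess* of $\xi$. Then $\hat\xi^\pm\le\xi^\pm$, and $\hat\xi=\xi$ if $\beta=0$. For every signed measure $\rho$ we have
$$R(\xi)=R(\check z\mathscr L)+\int w\,d|\hat\xi|,\qquad R(\xi+\rho)\le R(\xi)+\int w\,d|\rho| . \tag{2.1}$$

For a function $\eta$ on $Q$ we write $\eta_t=\eta(t,\cdot)$ and $B(\eta)=\int\eta_1\,d\mu_B-\int\eta_0\,d\mu_A$.

**Definition 2.1** (Paths and geodesics). A *path* is a triple of finite measures $\mu=dt\otimes\mu_t\ge0$, $\nu=dt\otimes\nu_t$, $\zeta=dt\otimes\zeta_t$ on $Q$ such that $t\mapsto\mu_t$ is weak\* continuous and
$$\int\partial_t\eta\,d\mu+\int\nabla\eta\cdot d\nu+\int\eta\,d\zeta=B(\eta)\qquad\text{for all }\eta\in C^1(Q). \tag{2.2}$$
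Its energy is
$$\mathcal E=\mathcal K(\mu,\nu)+\frac1\delta\int_0^1R(\zeta_t)^q\,dt,$$
where $\mathcal K(\mu,\nu)=\int|v|^2d\mu$ if $\nu=v\mu$, and $\mathcal K=\infty$ otherwise. The infimum of the energy is denoted by $\mathcal E_{\min}$. A path attaining it is a *geodesic*.

We write $\zeta_t=z_t\mathscr L+\zeta_t^\perp$ and $\hat\zeta=dt\otimes\hat\zeta_t$. Time reversal $(\mu_t,\nu_t,\zeta_t)\mapsto(\mu_{1-t},-\nu_{1-t},-\zeta_{1-t})$ exchanges the data, exchanges sources and sinks, and preserves the energy.

We use the following compactness statement, which is part of [13, Proposition 2.2]. A sequence of paths with $\mathcal K$ and $\operatorname{ess\,sup}_t|\zeta_t|(D)$ bounded has a subsequence converging weakly\* to a path, and $\mu_t$ converges weakly\* for every $t$. Both $\mathcal K$ and $\int R(\zeta_t)\,dt$ are lower semicontinuous along such sequences [1, Section 2.6].

**Remark 2.2.** We keep the word geodesic from [13] only as a name for minimizers. For $w\equiv1$, $q=2$ and constant densities $a$ and $b$, Jensen's inequality gives $\mathcal E_{\min}^{1/2}=|D|\,r(b-a)/\sqrt\delta$. If $\beta>0$, the densities $0,\beta/2,\beta$ violate the triangle inequality. So the metric assertion in [13, Theorem 2.4] does not extend to the Huber function. We do not use it.

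First, we pass from paths to couplings in space-time. For $p=(s,x)$ and $p'=(t,y)$ set
$$c(p,p')=\sup\big\{a(t-s)+b\cdot(y-x):\ a+\tfrac14|b|^2\le0\big\}. \tag{2.3}$$
Thus $c=|x-y|^2/(t-s)$ if $s<t$, $c=0$ if $p=p'$, and $c=\infty$ otherwise. The cost $c$ satisfies the triangle inequality.

**Lemma 2.3** (Space-time plans).

(i) Let $\mu\ge0,\nu,\zeta$ be finite measures on $Q$ that satisfy (2.2), with $\mathcal K(\mu,\nu)<\infty$. Then there is a coupling $\pi$ of $\delta_0\otimes\mu_A+\zeta^+$ and $\delta_1\otimes\mu_B+\zeta^-$ with $\int c\,d\pi\le\mathcal K(\mu,\nu)$.

(ii) Let $\xi^+,\xi^-\ge0$ have absolutely continuous time marginals. Let $\pi$ be a coupling of $\delta_0\otimes\mu_A+\xi^+$ and $\delta_1\otimes\mu_B+\xi^-$ with finite cost. Then there is a path with source $\xi^+-\xi^-$ and $\mathcal K\le\int c\,d\pi$.

*Proof.* (i) Denote the two measures by $\alpha$ and $\omega$. Testing (2.2) with $1$ shows that their masses agree. Let $c_n$ be defined by (2.3) with the extra constraint $a\ge-n$. It is the support function of a compact convex set $C_n$, evaluated at $p'-p$, and $c_n\uparrow c$.

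Let $g,h\in C(Q)$ satisfy $h(p')-g(p)\le c_n(p,p')$. Define
$$\eta(p')=\min_{p\in Q}\big(g(p)+c_n(p,p')\big),\qquad p'\in\mathbb R^{1+d}.$$
Then $h\le\eta\le g$ on $Q$, and $\eta(p')-\eta(p)\le c_n(p,p')$ everywhere. Hence the mollifications of $\eta$ have space-time gradients in $C_n$. Since $a+b\cdot v\le|v|^2$ on $C_n$, equation (2.2) gives
$$\int h\,d\omega-\int g\,d\alpha\le\int\eta\,d(\omega-\alpha)\le\mathcal K(\mu,\nu).$$
By Kantorovich duality there is a coupling $\pi_n$ with $\int c_n\,d\pi_n\le\mathcal K$. Any weak\* limit point $\pi$ satisfies $\int c_n\,d\pi\le\mathcal K$ for all $n$. The claim follows by monotone convergence.

(ii) For each pair let $\gamma$ be the affine motion from $(s,x)$ to $(t,y)$, with $\dot\gamma=0$ if $p=p'$. Set
$$\mu_\tau=\int\mathbf 1_{\{s\le\tau\le t\}}\,\delta_{\gamma(\tau)}\,d\pi,\qquad\nu_\tau=\int\mathbf 1_{\{s\le\tau\le t\}}\,\dot\gamma\,\delta_{\gamma(\tau)}\,d\pi .$$
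The law of $s$ has no atom in $(0,1]$ and the law of $t$ has none in $[0,1)$, so $\mu_\tau$ is weak\* continuous. Integration along each segment gives (2.2), and Jensen's inequality gives the bound on $\mathcal K$. ∎

We call a coupling as in (i) a *plan* of the path. A pair of a plan starts at a source exactly when $s>0$, and it ends at a sink exactly when $t<1$. If $\rho$ is dominated by one marginal of $\pi$, the *part of $\pi$ belonging to $\rho$* is obtained by multiplying $\pi$ by the density of $\rho$ with respect to that marginal.

Next, we construct a potential. A function $\phi$ on $Q$ is a *subsolution* if $\phi(p')-\phi(p)\le c(p,p')$ for all pairs. A pair with equality is *calibrated*. Subsolutions are nonincreasing in time. For $q>1$ and $g\in C(D)$ set
$$G(g)=\sup_\xi\Big(\int g\,d\xi-\frac1\delta R(\xi)^q\Big),\qquad J(\phi)=B(\phi)-\int_0^1G(\phi_t)\,dt .$$
The function $G$ is convex and increasing in $|g|$. Let $q'=q/(q-1)$. Testing with Dirac masses, and using $r(s)\ge|s|-\beta/2$, we obtain
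$$C^{-1}\|g\|_\infty^{q'}\le G(g)\le C\big(\|g\|_\infty+\|g\|_\infty^{q'}\big). \tag{2.4}$$
In particular, $G$ is Lipschitz on bounded sets.

**Proposition 2.4** (Existence and a dual potential). Let $q>1$. Then geodesics exist. Moreover, there are $M>0$ and a Borel subsolution $\phi:Q\to[-M,M]$, continuous on $(0,1)\times D$, with the following properties.

(i) We have $\|\phi_t\|_\infty=M$ for $0<t<1$, and $\mathcal E_{\min}\le M(\mu_A(D)+\mu_B(D))$. The function
$$u(t)=\|\phi_t/w\|_\infty^{-1}\in[w_{\min}/M,\ w_{\max}/M]$$
is locally Lipschitz on $(0,1)$, and $u'$ is locally of bounded variation.

(ii) Let $0<t<1$. If $\phi(t,x)>0$, some pair $((t,x),(1,y))$ is calibrated. If $\phi(t,x)<0$, some pair $((0,y),(t,x))$ is calibrated.

(iii) Every path of finite energy satisfies
$$\mathcal E-\mathcal E_{\min}\ge\int_0^1\Big(\frac1\delta R(\zeta_t)^q+G(\phi_t)-\int\phi_t\,d\zeta_t\Big)dt .$$

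(iv) For a geodesic set $\lambda(t)=\frac q\delta R(\zeta_t)^{q-1}$. For a.e. $t$ we have $\lambda(t)\ge1/u(t)$, with equality if $\hat\zeta_t\ne0$, and
$$u(t)\phi_t=\pm w\qquad\hat\zeta_t^\pm\text{-a.e.}$$
For every plan of the geodesic, almost every pair is calibrated and has $s=0$ or $t=1$.

*Proof. Step 1: improving smooth subsolutions.* Let $S$ be the supremum of $J$ over all $\eta\in C^1(Q)$ with $\partial_t\eta+\frac14|\nabla\eta|^2\le0$. Since $D$ is convex, such an $\eta$ is a subsolution, and so are $\eta^+$ and $-\eta^-$. Define
$$\phi^+(p)=\max_{y\in D}\big(\eta_1^+(y)-c(p,(1,y))\big),\qquad\phi^-(p)=\max_{y\in D}\big(\eta_0^-(y)-c((0,y),p)\big).$$
Then $0\le\phi^\pm\le\eta^\pm$, so these are the positive and negative parts of $\phi=\phi^+-\phi^-$. By the triangle inequality, $\phi^+$ and $-\phi^-$ are subsolutions. If $\phi(p)<0<\phi(p')$, then $\phi(p')-\phi(p)\le\eta(p')-\eta(p)$. Hence $\phi$ is a subsolution.

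We have $\phi_1\ge\eta_1$, $\phi_0\le\eta_0$ and $|\phi|\le|\eta|$, so $J(\phi)\ge J(\eta)$. The norm $\|\phi_t\|_\infty$ equals $\max(\max\eta_1^+,\max\eta_0^-)$ for every $t$. By the two formulas, $\phi$ is Lipschitz on $[\kappa,1-\kappa]\times D$ and $t\mapsto\|\phi_t/w\|_\infty$ is semiconvex on $[\kappa,1-\kappa]$. The constants depend only on $\kappa>0$, $D$ and $w$.

*Step 2: passing to the limit.* Apply Step 1 to a maximizing sequence. We obtain functions $\phi^n$ with constant norms $M_n$. By (2.4),
$$J(\phi^n)\le M_n(\mu_A(D)+\mu_B(D))-C^{-1}M_n^{q'}.$$
Since $S\ge J(0)=0$, the numbers $M_n$ are bounded and $S$ is finite. Along a subsequence, $M_n\to M$ and $\phi^n\to\phi$ locally uniformly on $(0,1)\times D$. We define $\phi_0$ and $\phi_1$ as monotone limits in time. Then $\phi$ is a subsolution on $Q$.

For $0<t<1$ we have $\limsup\int\phi_1^n\,d\mu_B\le\int\phi_t\,d\mu_B$, and we may let $t\uparrow1$. The same argument applies at time $0$. With dominated convergence for the term involving $G$, this gives $J(\phi)\ge S$.

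If $\phi(t,x)>0$, then for large $n$ there is $y_n$ with
$$\phi^n(s,y_n)\ge\phi^n_1(y_n)=\phi^n(t,x)+\frac{|x-y_n|^2}{1-t}\qquad\text{for all }s.$$
Let $n\to\infty$ along a subsequence and then $s\uparrow1$. This proves the first half of (ii), and the second half is symmetric.

*Step 3: a path with energy at most $S$.* We use the Fenchel–Rockafellar theorem [7, Chapter III] in the following form. Let $\Lambda$ be a bounded linear map between normed spaces and $B$ a bounded linear functional. Let $F$ be convex, and finite and continuous at some point of the range of $\Lambda$. Then $\sup(B-F\circ\Lambda)=\min\{F^*(m):\Lambda^*m=B\}$, provided the supremum is finite.

Take $\Lambda\eta=(\partial_t\eta,\nabla\eta,\eta)$. Let $F(a,b,g)=\mathcal G(g):=\int_0^1G(g_t)\,dt$ if $a+\frac14|b|^2\le0$ on $Q$, and $F=\infty$ otherwise. Continuity holds at $\eta=-t$. The conjugate of the constraint is $\mathcal K$, extended by $\infty$ unless $\mu\ge0$ [15, Proposition 5.18]. We obtain measures on $Q$ that satisfy (2.2) and
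$$\mathcal K(\mu,\nu)+\mathcal G^*(\zeta)=S.$$

For continuous $\chi:[0,1]\to[0,1]$ and $k>0$, (2.4) gives
$$k\int\chi\,d|\zeta|\le\mathcal G^*(\zeta)+C(k+k^{q'})\int_0^1\chi\,dt .$$
Let $\chi$ decrease to the indicator of a compact null set, and then let $k\to\infty$. This shows that $\zeta=dt\otimes\zeta_t$.

Now let $(g_j)$ be dense in $C(D)$, with $g_1=0$. By dominated convergence, the inequality $\int g\,d\zeta-\mathcal G(g)\le\mathcal G^*(\zeta)$ extends to $g=\sum_{j\le n}\mathbf 1_{I_j}(t)g_j(x)$ for every Borel partition $(I_j)$ of $[0,1]$. Hence
$$\int_0^1\max_{j\le n}\Big(\int g_j\,d\zeta_t-G(g_j)\Big)dt\le\mathcal G^*(\zeta).$$
The integrand increases to $R(\zeta_t)^q/\delta$, because $R^q$ is convex and weak\* lower semicontinuous. The two parts of Lemma 2.3 now give a path with energy at most $S$.

*Step 4: optimality.* For any path of finite energy and any plan $\pi$ of it,
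$$\begin{aligned}\mathcal E-J(\phi)={}&\Big(\mathcal K-\int c\,d\pi\Big)+\int\big(c(p,p')-\phi(p')+\phi(p)\big)\,d\pi\\&+\int_0^1\Big(\frac1\delta R(\zeta_t)^q+G(\phi_t)-\int\phi_t\,d\zeta_t\Big)dt .\end{aligned}$$
The first term and both integrands are nonnegative. Together with Steps 2 and 3, this shows that $\mathcal E_{\min}=J(\phi)$ is attained, and it proves (iii). Zero energy would force $\mu_A=\mu_B$, so $\mathcal E_{\min}>0$ and $M>0$. Now (i) follows, since $1/u$ is locally semiconvex.

For a geodesic all three terms vanish. So almost every pair is calibrated, and for a.e. $t$ the measure $\zeta_t$ maximizes $\int\phi_t\,d\xi-R(\xi)^q/\delta$. Differentiating along segments and using the convexity of $R$, we see that $\zeta_t$ also maximizes $\int\phi_t\,d\xi-\lambda(t)R(\xi)$. Adding Dirac masses gives $|\phi_t|\le\lambda(t)w$, that is, $\lambda(t)\ge1/u(t)$. Pointwise maximization then yields
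$$\zeta_t=\frac{\beta\phi_t}{\lambda(t)w}\mathscr L+\hat\zeta_t,\qquad\phi_t=\pm\lambda(t)w\quad\hat\zeta_t^\pm\text{-a.e.}$$
If $\hat\zeta_t\neq0$, this forces $\lambda(t)=1/u(t)$. Finally, $\phi>0$ at sources and $\phi<0$ at sinks, while $\phi(p')\ge\phi(p)$ on calibrated pairs. So no source is coupled to a sink. ∎

For a constant weight, the existence theorem can be improved in both directions mentioned in Section 1.

**Proposition 2.5** (Constant weights). Let $w$ be constant and $q\ge1$. Then there is a geodesic with $|\zeta_t|\ll\mathscr L+\mu_A+\mu_B$ for a.e. $t$. If $\beta=0$, its source can be chosen independent of time.

*Proof.* Take a path of finite energy and a plan. Deleting the pairs that lead from a source to a sink does not increase the energy, by Lemma 2.3(ii) and the monotonicity of $R$. So assume that there are no such pairs. The part of the plan belonging to $\hat\zeta^+$ then ends in $\delta_1\otimes\sigma^+$ for some $\sigma^+\le\mu_B$. The part belonging to $\hat\zeta^-$ starts in $\delta_0\otimes\sigma^-$ for some $\sigma^-\le\mu_A$.

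Let $m^\pm$ be probability densities on $[0,1]$. Replace the first part by the pairs $((s,y),(1,y))$ with law $m^+(s)\,ds\,d\sigma^+(y)$. Replace the second part by the pairs $((0,y),(t,y))$ with law $m^-(t)\,dt\,d\sigma^-(y)$. The new pairs cost nothing, and the new source is
$$\check z_t\mathscr L+m^+(t)\sigma^+-m^-(t)\sigma^- .$$
If $m^\pm(t)$ is proportional to $\hat\zeta_t^\pm(D)$, then by (2.1) $R(\zeta_t)$ does not increase for a.e. $t$. If $q=1$ or $\beta=0$, the choice $m^\pm\equiv1$ does not increase the energy either, by (2.1) and Jensen's inequality.

For $q>1$ we apply this modification to a geodesic. For $q=1$ we apply it with $m^\pm\equiv1$ to a minimizing sequence. Then $|\zeta_t|(D)\le\beta|D|+\mu_A(D)+\mu_B(D)$, so compactness provides a geodesic. We modify it once more. ∎

## 3 Concentration of the source

In this section $q>1$, the functions $\phi$ and $u$ are those of Proposition 2.4, and
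$$\psi=|\nabla\sqrt w|^2=\frac{|\nabla w|^2}{4w}.$$

**Proposition 3.1** (Location of sources and sinks). Consider a geodesic and a plan of it. Then $\hat\zeta^+$-almost every point $(t,x)$ with $x\in\operatorname{int}D$ satisfies
$$\psi(x)=u'(t)$$
and is coupled only to $(1,T(t,x))$, where
$$T(t,x)=x+(1-t)\frac{\nabla w(x)}{2u(t)} .$$
Likewise, $\hat\zeta^-$-almost every such point satisfies $\psi(x)=-u'(t)$.

*Proof.* Consider the part of the plan belonging to $\hat\zeta^+$. By Proposition 2.4(iv), almost every pair has the form $((t,x),(1,y))$, is calibrated, and satisfies $u(t)\phi(t,x)=w(x)$. The time marginal of $\hat\zeta^+$ is absolutely continuous, so we may also assume that $u$ is differentiable at $t$. Set
$$v=\frac{y-x}{1-t},\qquad P(s,x')=\phi_1(y)-\frac{|x'-y|^2}{1-s}. \tag{3.1}$$
Then $P\le\phi$, with equality at $(t,x)$. By the definition of $u$, the function $w(x')-u(s)P(s,x')$ is nonnegative on $(0,1)\times D$, and it vanishes at $(t,x)$. If $x\in\operatorname{int}D$, its partial derivatives vanish there:
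$$\nabla w(x)=2u(t)v,\qquad u'(t)\phi(t,x)=u(t)|v|^2 .$$
The first identity gives $y=T(t,x)$. Inserting it into the second gives
$$u'(t)=\frac{u(t)^2|v|^2}{w(x)}=\psi(x).$$
For sinks we reverse time, which replaces $\phi_t$ by $-\phi_{1-t}$ and $u(t)$ by $u(1-t)$. ∎

The identity $\psi(x)=\pm u'(t)$ separates the variables. This leads to the condition
$$\mathscr L(\{\psi=a\})=0\qquad\text{for every }a\ge0. \tag{N}$$

**Theorem 3.2** (Singular sources are forced). Let $q>1$, assume (N), and let $\mu_A\ne\mu_B$ be arbitrary. For every geodesic and a.e. $t$ we have $|z_t|\le\beta$ a.e. The measure $\zeta_t^\perp$ is concentrated on $\partial D\cup\{\psi=|u'(t)|\}$, and
$$|\zeta_t^\perp|(D)\ge\frac1{w_{\max}}\left(\frac{\delta\,\mathcal E_{\min}}{q\,w_{\max}(\mu_A(D)+\mu_B(D))}\right)^{\frac1{q-1}}-\frac\beta2|D| . \tag{3.2}$$
In particular, for $\beta=0$ the source is nonzero and purely singular at almost every time. The right-hand side of (3.2) is also positive for all $\beta$ below a positive threshold that depends on $\mu_A,\mu_B,D,w,\delta,q$.

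*Proof.* By Proposition 3.1, for a.e. $t$ the excess $\hat\zeta_t$ is concentrated on the stated set, which is Lebesgue null. Hence $|z_t|\le\beta$ and $\hat\zeta_t=\zeta_t^\perp$. It follows that
$$R(\zeta_t)\le w_{\max}\big(\tfrac\beta2|D|+|\zeta_t^\perp|(D)\big).$$
On the other hand, Proposition 2.4(i) and (iv) give
$$\frac q\delta R(\zeta_t)^{q-1}\ge\frac M{w_{\max}}\ge\frac{\mathcal E_{\min}}{w_{\max}(\mu_A(D)+\mu_B(D))}.$$
This proves (3.2). Finally, $\mathcal E_{\min}$ is positive and nonincreasing in $\beta$, so it is bounded away from zero for $0\le\beta\le1$. ∎

**Remark 3.3.** Condition (N) holds whenever $\sqrt w$ is a positive polynomial of degree at least two, because $\psi$ is then a nonconstant polynomial. Such weights are dense among the positive weights in every $C^k(D)$, $k\geq1$. In particular they approximate $w\equiv1$. Theorem 3.2 applies even when the two masses are equal and $\delta$ is arbitrarily small.

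For finer statements we assume
$$w\in C^2(D)\quad\text{and}\quad\nabla\psi\ne0\ \text{ on }D. \tag{N$'$}$$
Then the level sets of $\psi$ are $C^1$ hypersurfaces. Straightening $\psi$ in finitely many charts gives
$$\mathscr L(\{\psi\in I\})\le C|I|\qquad\text{for every interval }I. \tag{3.3}$$
So (N′) implies (N). The next result shows that for regular data the interior source has codimension exactly one.

**Theorem 3.4** (Sources on hypersurfaces). Let $q>1$, assume (N′), and let $\mu_A,\mu_B\ll\mathscr L$. For every geodesic and a.e. $t$, the restriction of $\zeta_t^\perp$ to $\operatorname{int}D$ is absolutely continuous with respect to $\mathcal H^{d-1}$ on $\{\psi=|u'(t)|\}$.

*Proof.* We have $\zeta_t^\perp=\hat\zeta_t$, and by time reversal it suffices to treat the positive part. Let $\rho$ be the restriction of $\hat\zeta^+$ to $(0,1)\times\operatorname{int}D$. By Proposition 3.1, $T_\#\rho\le\mu_B$. The map $T$ is locally Lipschitz, so it sends $\mathcal H^d$-null sets to Lebesgue null sets. Hence $\rho$ vanishes on $\mathcal H^d$-null sets.

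The function $u'$ is locally of bounded variation, and therefore differentiable almost everywhere. So almost all of $(0,1)$ is covered by countably many compact sets $F$ on which $u'$ is Lipschitz [8, Theorem 3.1.8]. Also, $\operatorname{int}D$ is covered by countably many open sets $V$ with bi-Lipschitz charts $\Theta:I\times W\to V$. Here $I\subset\mathbb R$, $W\subset\mathbb R^{d-1}$ and $\psi(\Theta(a,y))=a$.

By Proposition 3.1, the restriction of $\rho$ to $F\times V$ is the image of a measure $m$ under the injective Lipschitz map
$$(t,y)\mapsto\big(t,\Theta(u'(t),y)\big),\qquad t\in F,\quad u'(t)\in I,\quad y\in W.$$
This map sends $dt\,dy$-null sets to $\mathcal H^d$-null sets, so $m=h(t,y)\,dt\,dy$. Thus, for a.e. $t\in F$, the restriction of $\rho_t$ to $V$ is zero or the image of $h(t,y)\,dy$ under $\Theta(u'(t),\cdot)$. This image is absolutely continuous with respect to $\mathcal H^{d-1}$. ∎

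Now we quantify what is lost by using bounded sources. For constant $w$, $\beta=0$ and bounded densities nothing is lost, by the construction in Proposition 2.5.

**Theorem 3.5** (A lower bound for bounded sources). Let $q>1$ and $\beta=0$, assume (N′), and let $\mu_A\ne\mu_B$. There is $c_0>0$, depending on $\mu_A,\mu_B,D,w,\delta,q$, with the following property. For every $L\ge1$, every path with $\zeta_t=z_t\mathscr L$ and $|z|\le L$ satisfies
$$\mathcal E\ge\mathcal E_{\min}+c_0L^{-2}.$$

*Proof.* Constants in this proof do not depend on the path, on $L$, or on $\kappa$. For small $\kappa>0$ let
$$A_\kappa=\big\{(t,x)\in[\tfrac14,\tfrac34]\times D:\ w(x)-u(t)|\phi(t,x)|\le\kappa^2\big\}.$$
We first show that its Lebesgue measure satisfies $|A_\kappa|\le C\kappa$. On $A_\kappa$ the function $|\phi|$ is bounded away from zero. Points within distance $\kappa$ of $\partial D$ contribute at most $C\kappa$. By time reversal it remains to consider points of $A_\kappa$ with $\phi(t,x)>0$ and $\operatorname{dist}(x,\partial D)>\kappa$.

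Choose $y$ by Proposition 2.4(ii), and define $v$ and $P$ by (3.1). The function $w-u(t)P(t,\cdot)$ is nonnegative on $D$, has bounded second derivatives, and is at most $\kappa^2$ at $x$. A Taylor expansion at distance $\kappa$ gives
$$|\nabla w(x)-2u(t)v|\le C\kappa .$$
For $|s-t|\le\kappa$ we have $u(s)\le U(s):=w(x)/P(s,x)$. The function $U$ has a bounded second derivative on this interval, and
$$U(t)\le u(t)+C\kappa^2,\qquad U'(t)=\frac{w(x)|v|^2}{\phi(t,x)^2}=\psi(x)+O(\kappa).$$
Therefore $u(t\pm\kappa)\le u(t)\pm\kappa\psi(x)+C\kappa^2$, that is,
$$\frac{u(t+\kappa)-u(t)}\kappa-C\kappa\le\psi(x)\le\frac{u(t)-u(t-\kappa)}\kappa+C\kappa .$$
So $\psi(x)$ lies in an interval that depends only on $t$. Its length is at most
$$\kappa^{-1}|u(t+\kappa)-2u(t)+u(t-\kappa)|+C\kappa.$$
Since $u'$ is locally of bounded variation, the integral of this length over $[\frac14,\frac34]$ is at most $C\kappa$. Now (3.3) gives $|A_\kappa|\le C\kappa$.

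Let $\Delta=\mathcal E-\mathcal E_{\min}$, which we may assume finite. The integrand in Proposition 2.4(iii) is at least
$$\Big(\frac1\delta R(\zeta_t)^q-\frac{R(\zeta_t)}{u(t)}+G(\phi_t)\Big)+\frac1{u(t)}\int_D\big(w-u(t)|\phi_t|\big)|z_t|\,dx .$$
For $\beta=0$ we have $G(\phi_t)=\max_{a\ge0}(a/u(t)-a^q/\delta)$, so both summands are nonnegative. By (2.4), the first is at least $2c_1-C\int|z_t|\,dx$ for some $c_1>0$.

Write $m=\int_{1/4}^{3/4}\int_D|z|\,dx\,dt$. The first summand gives $c_1\le\Delta+Cm$. The second gives $m\le L|A_\kappa|+C\Delta\kappa^{-2}$. Thus
$$c_1\le CL\kappa+C\Delta\kappa^{-2}.$$
Choosing $\kappa$ to be a small fixed multiple of $1/L$ proves the claim. ∎

## 4 The limit of a constant weight

In this section $\beta=0$ and $q>1$. The unweighted model then has a geodesic with a source independent of time. If $\mu_A\le\mu_B$, it is the linear blending $(1-t)\mu_A+t\mu_B$. We identify the geodesics that are selected by the weights
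$$w_\varepsilon=(1+\varepsilon f)^2,\qquad f\in C^2(D),$$
for which $\psi=\varepsilon^2|\nabla f|^2$.

**Theorem 4.1** (Selection of a sweeping front). Let $\beta=0$ and $q>1$. Assume that $\mu_A+\mu_B$ charges neither $\partial D$ nor any level set of $|\nabla f|$. Let $(\mu^n,\nu^n,\zeta^n)$ be geodesics for the weights $w_{\varepsilon_n}$, where $\varepsilon_n\downarrow0$.

Then a subsequence converges weakly\* to a geodesic $(\mu,\nu,\zeta)$ for $w\equiv1$, and $|\zeta^n|([0,1]\times\partial D)\to0$ along it. The total source $\sigma=\int_0^1\zeta_t\,dt$ is nonzero. Define $k=\pm|\nabla f|^2$ $\sigma^\pm$-a.e., and
$$\tau(x)=\frac{|\sigma|(\{k>k(x)\})}{|\sigma|(D)}.$$
Then
$$\zeta=(\tau,\mathrm{id})_\#\sigma . \tag{4.1}$$

If $\mu_A\le\mu_B$, then $\sigma=\mu_B-\mu_A$ and the whole sequence converges. In this case $\mu_t=\mu_A+\mathbf 1_{\{\tau\le t\}}\sigma$, and
$$\big|\mu_t-(1-t)\mu_A-t\mu_B\big|(D)=2t(1-t)\,\sigma(D).$$

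In words, mass is first created in order of decreasing $|\nabla f|$ and then removed in order of increasing $|\nabla f|$.

*Proof. Step 1: the limit is a geodesic.* Let $M_n,u_n,\phi^n$ be given by Proposition 2.4. Since $w_{\varepsilon_n}\to1$ uniformly, the minimal energies converge to the unweighted one, $\mathcal E^0>0$. By Proposition 2.4(i), $M_n$ is bounded away from zero. By (iv) and the energy bound, it is bounded above. So we may assume $M_n\to M>0$, and then $u_n\to1/M$ uniformly.

By (iv), $\zeta_t^n\ne0$ for a.e. $t$. Since $\beta=0$, this gives $\lambda_n=1/u_n$ almost everywhere. Hence
$$|\zeta_t^n|(D)\to m:=(\delta M/q)^{1/(q-1)}\qquad\text{in }L^\infty(0,1).$$
Pass to a subsequence that converges to a path $(\mu,\nu,\zeta)$ and along which $(\zeta^n)^\pm$ converges weakly\* to $\xi^\pm$. The time marginal of $\xi^++\xi^-$ is $m\,dt$, so $|\zeta_t|(D)\le m$. Lower semicontinuity gives $\mathcal K(\mu,\nu)+m^q/\delta\le\mathcal E^0$. So the limit is a geodesic, $|\zeta_t|(D)=m$ almost everywhere, and $\xi^\pm=\zeta^\pm$.

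Let $\phi^0$ be the potential of the unweighted problem, with bound $M_0$. We have $\phi^0=M_0$ $\zeta^+$-almost everywhere. Since $\phi^0\le M_0$, a calibrated pair starting at such a point has zero cost. Thus the spatial marginal of $\zeta^+$ is dominated by $\mu_B$ and concentrated on $\{\phi_1^0=M_0\}$. Likewise, the spatial marginal of $\zeta^-$ is dominated by $\mu_A$ and concentrated on $\{\phi_0^0=-M_0\}$.

These two sets are disjoint, because $\phi_1^0\le\phi_0^0$. Hence the two marginals are $\sigma^+$ and $\sigma^-$, and $|\sigma|(D)=m$. In particular, $|\sigma|$ charges neither $\partial D$ nor a level set of $k$. Since $|\zeta^n|$ converges weakly\* to $|\zeta|$, we also get $|\zeta^n|([0,1]\times\partial D)\to0$.

*Step 2: an approximate ordering.* We drop the index $n$. Constants are independent of $n$, and $\varepsilon$ is small. We claim that for $\zeta^\pm$-a.e. point $(t,x)$ with $\operatorname{dist}(x,\partial D)>C\varepsilon$,
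$$u(s)\le u(t)\pm\varepsilon^2|\nabla f(x)|^2(s-t)+C\varepsilon^3(s-t)^2\qquad\text{for all }s\in(0,1). \tag{4.2}$$
By time reversal it suffices to consider sources.

Put $v=\nabla w(x)/(2u(t))$ and $\gamma(s)=x+(s-t)v$. Then $|v|\le C\varepsilon$, so $\gamma$ stays in $D$ for $s\in[0,1]$. By Propositions 2.4(iv) and 3.1, the pair $((t,x),(1,\gamma(1)))$ is calibrated. The subsolution inequality between $(s,\gamma(s))$ and $(1,\gamma(1))$ gives
$$\phi(s,\gamma(s))\ge\phi(t,x)+(s-t)|v|^2 .$$
The right-hand side is bounded away from zero, since $\phi(t,x)=w(x)/u(t)$. Therefore
$$u(s)\le U(s):=\frac{w(\gamma(s))}{\phi(t,x)+(s-t)|v|^2},\qquad U(t)=u(t),$$
and
$$U'(t)=\frac{|\nabla w(x)|^2}{2w(x)}-\frac{|\nabla w(x)|^2}{4w(x)}=\varepsilon^2|\nabla f(x)|^2 .$$
The numerator of $U$ has first derivative $O(\varepsilon^2)$ and second derivative $D^2w(v,v)=O(\varepsilon^3)$. The denominator is affine with slope $O(\varepsilon^2)$. Hence $|U''|\le C\varepsilon^3$, and (4.2) follows.

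Take two such points $(t_i,x_i)$ with $t_1<t_2$. Let $k_i=\pm|\nabla f(x_i)|^2$, according to whether the point is a source or a sink. We apply (4.2) at each point with $s$ equal to the time of the other, and add. This gives
$$k_2\le k_1+C\varepsilon . \tag{4.3}$$

*Step 3: the exact ordering.* We return to the limit $\zeta$. Every point of $\operatorname{supp}\zeta^\pm$ over $\operatorname{int}D$ is a limit of points at which (4.2) holds for $(\zeta^n)^\pm$. So (4.3) shows that, on a set of full $|\zeta|$-measure, $t<t'$ implies $k(x)\ge k(x')$. The time marginal of $|\zeta|$ is $m\,dt$. Hence every $(t,x)$ in this set satisfies
$$|\sigma|(\{k>k(x)\})\le mt\le|\sigma|(\{k\ge k(x)\}).$$
The outer terms agree, so $t=\tau(x)$. This proves (4.1).

Finally, let $\mu_A\le\mu_B$. By Jensen's inequality, every path has unweighted energy at least $\mathcal K+(\mu_B(D)-\mu_A(D))^q/\delta$. Blending attains this bound with $\mathcal K=0$. So $\nu=0$ and $\sigma=\mu_B-\mu_A$, and (4.1) determines the limit. The last formula follows from $\sigma(\{\tau\le t\})=t\,\sigma(D)$. ∎

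## 5 The $L^1$-norm in time

We now take $q=1$ and allow any $\beta\ge0$. Mass that is created at a cheap location and moved to an expensive one should be created as early as possible. For $q=1$ nothing penalizes an instantaneous source, and this destroys existence. Set
$$Z=\partial D\cup\{\nabla w=0\}.$$

**Theorem 5.1** (The exponent $q=1$). Let $q=1$. If a geodesic from $\mu_A$ to $\mu_B$ exists, then
$$\mu_B(D\setminus Z)\le\mu_A(D)+\beta|D|,\qquad\mu_A(D\setminus Z)\le\mu_B(D)+\beta|D| . \tag{5.1}$$
Consequently, geodesics exist for all data if and only if $w$ is constant. Every nonconstant weight has a pair of smooth positive densities without a geodesic. If $\mathscr L(Z)=0$, there is no geodesic between any two absolutely continuous measures whose masses differ by more than $\beta|D|$.

*Proof.* Take a geodesic and a plan, and let $\hat\pi$ be the part belonging to $\hat\zeta^+$. We build competitors with Lemma 2.3(ii).

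Suppose first that some pairs of $\hat\pi$ end at sinks, and delete them. By (2.1), removing a part $\rho$ of $\hat\zeta^+$ lowers $\int R(\zeta_t)\,dt$ by at least $\int w\,d\rho$. Removing sinks does not raise it, and the cost of the plan does not increase. This contradicts minimality. So $\hat\pi$-a.e. pair has the form $((s,x),(1,y))$ with $0<s<1$.

On a Borel set $A$ of such pairs, move the starting point to $(s/2,X)$, where $X\in D$ is a Borel function of the pair. The new source still has an absolutely continuous time marginal. By (2.1), the energy changes by at most
$$\int_A\Big(\frac{|X-y|^2}{1-s/2}-\frac{|x-y|^2}{1-s}+\frac{w(X)-w(x)}\delta\Big)\,d\hat\pi .$$
With $X=x$, the integrand is negative wherever $x\ne y$. Hence $y=x$ $\hat\pi$-almost everywhere.

Now let $x$ range over a compact subset of $D\setminus Z$, and take $X=x-\kappa\nabla w(x)$. For small $\kappa>0$ this point lies in $D$. The integrand is at most $-\kappa|\nabla w(x)|^2/\delta+o(\kappa)$, uniformly in $x$, and so it is negative. Hence $y=x\in Z$ $\hat\pi$-almost everywhere, and $\hat\zeta^+(Q)\le\mu_B(Z)$. It follows that
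$$\mu_B(D)-\mu_A(D)=\zeta(Q)\le\beta|D|+\mu_B(Z).$$
This is the first inequality in (5.1). Time reversal gives the second.

If $w$ is not constant, then $D\setminus Z$ is open and nonempty. So (5.1) fails for $\mu_A=\mathscr L$ and $\mu_B=(1+h)\mathscr L$, where $h\geq0$ is a smooth bump of large mass in $D\setminus Z$. If $\mathscr L(Z)=0$ and the data are absolutely continuous, (5.1) says that the masses differ by at most $\beta|D|$. Existence for constant $w$ is Proposition 2.5. ∎

## 6 An example with constant images

Let $D=[0,1]^2$, $\beta=0$ and $q=2$, and let the two images have the constant densities $1$ and $2$. In the model of [13], the blending $\theta_t=1+t$ is a geodesic, with source $z\equiv1$. Now take
$$w_\varepsilon(x)=\Big(1+\frac\varepsilon2(1+x_1)^2\Big)^2,\qquad\psi(x)=\varepsilon^2(1+x_1)^2 .$$
These polynomial weights satisfy (N′) for every $\varepsilon>0$ and converge smoothly to $1$.

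For every $\varepsilon>0$ and every geodesic, the source at almost every time is a nonzero measure on the union of $\partial D$ and one vertical segment. In the interior it has a density with respect to length. A path whose source is bounded by $L\geq 1$ has an energy excess of at least $c_0(\varepsilon)L^{-2}$.

As $\varepsilon\to0$, the part of the source on $\partial D$ tends to zero, and the geodesics converge weakly\* to
$$\theta_t=1+\mathbf 1_{\{x_1\ge1-t\}} .$$
The second image thus replaces the first behind a line that sweeps from right to left. At $t=\frac12$ the $L^1$-distance of this limit from blending is $\frac12$. If the square in time is replaced by the first power, there is no geodesic for any $\varepsilon>0$.

Our results do not decide whether geodesics are unique for $\varepsilon>0$, or whether the exponent in Theorem 3.5 is optimal.
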